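# PRIOR-FREE LEARNING OF STOCHASTIC DIFFERENTIAL EQUATIONS WITH SAMPLE SIZE POLYNOMIAL IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

High-dimensional stochastic differential equations (SDEs) are increasingly fitted to data without assumptions on the form of their coefficients. Existing theory for this task either imposes structure, such as sparsity, or needs a sample size exponential in the dimension $d$. We show that neither is necessary. Every SDE with Lipschitz coefficients and bounded noise that relaxes to equilibrium at a dimension-free rate can be learned from one trajectory of duration $d^{\mathrm{poly}(1/\varepsilon)}$. The drift and diffusion errors per coordinate are $O(\varepsilon+\sqrt\tau)$, where $\tau$ is the sampling interval. The dynamics may be irreversible and sensitive to initial conditions, and the noise may be multiplicative and degenerate. For stable systems, duration $d^{\Theta(1/\varepsilon^2)}$ is both necessary and sufficient. We remove the term $\sqrt\tau$ in two settings. The first allows irreversible drifts. In the second, a Koopman spectral estimator attains the optimal sample size in polynomial time at every sampling interval.

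## 1 INTRODUCTION

Models of fluids, molecules and networks have many interacting coordinates, each driven by noise. A standard description is

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_t\in\mathbb R^d,\tag{1}$$

where $B$ is a $d$-dimensional Brownian motion. The task is to recover the drift $b$ and the diffusion matrix $D=\sigma\sigma^\top$ from observations $x_l=X_{l\tau}$, $0\le l\le n$.

KoopSDE (Anonymous, 2027) addresses this task without prescribing functional forms, and reports relative errors near 10% in dimensions up to $10^5$. Its guarantees concern trace estimates, eigenvalue estimates and training losses. They leave the underlying question open: can arbitrary coefficients be learned to a given relative accuracy from polynomially many observations?

The difficulty is that the data come from an unknown invariant law, which depends on the coefficients and need not have any convexity. We avoid it by studying the state and the coefficients together, as functions of the unobserved noise. Our contributions are the following.

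- **Polynomial sample size.** Lipschitz coefficients and dimension-free relaxation suffice for learning both $b$ and $D$ (Theorem 5.1). This covers systems on which polynomial dictionaries of any bounded degree fail (Proposition 6.1).
- **Optimal exponent.** For stable systems, the required duration is $d^{\Theta(1/\varepsilon^2)}$ (Theorem 5.2 and Corollary 5.3).
- **Fixed sampling interval.** We remove the discretization bias for contractive or reversible drifts with unit noise at a small fixed $\tau$ (Theorem 5.4). For reversible systems with a strongly log-concave invariant law, we do so at every $\tau$, optimally and in polynomial time (Theorem 5.5).

## 2 RELATED WORK

**Estimation with structural priors.** Sparse linear drifts can be learned with cost logarithmic in $d$ (Bento et al., 2010). Compositional structure gives rates whose exponent does not involve $d$ (Oga & Koike, 2024). We make no assumption of either kind.

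**Prior-free function learning.** Nonparametric rates in fixed dimension (Nickl & Ray, 2020; Ren et al., 2024) correspond to sample sizes $\varepsilon^{-\Theta(d)}$ at fixed smoothness. Fixed sampling intervals are treated by Gobet et al. (2004) and Nickl (2024), also in fixed dimension. Crommelin & Vanden-Eijnden (2011) fit coefficients to estimated eigenpairs. Mauroy & Gonçalves (2020) take the logarithm of the matrix produced by extended dynamic mode decomposition (EDMD; Williams et al., 2015). Section 4.2 regularizes that construction, and our contribution there is its dimension-free analysis.

**Curse of dimensionality.** The closest result is due to Bizeul & Klartag (2025). They obtain the squared minimax rate $\log d/\log n$ for Lipschitz regression with independent log-concave covariates, provided polynomials approximate at the Gaussian rate. That proviso is now known for strongly log-concave laws (Lemma 4.2). Theorem 5.1 needs neither log-concavity nor polynomial approximation in the state variable. Theorem 5.2 must also handle a design law that changes with the unknown function. The principle that noise-stable functions have low Hermite degree is standard; see Klivans et al. (2008).

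## 3 PRELIMINARIES AND DISCUSSIONS

### 3.1 Problem Setting

Let $d\ge2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and set $\|f\|^2=\int|f|^2d\mu$ and $\|Z\|_2^2=\mathbb E|Z|^2$. The solution started at $x$ is $X^x$, and $W_2$ is the quadratic Wasserstein distance.

Fix $L\ge1$, $\alpha>0$ and $\gamma\ne0$. The class $\mathcal M_d$ consists of the triples $(b,\sigma,\mu)$, with $\mu$ an invariant law of (1), that satisfy the following conditions.

**(A1) Regularity.** The maps $b$ and $\sigma$ are $L$-Lipschitz, $|b(0)|\le L\sqrt d$, and $\|\sigma(x)\|_{\rm op}\le L$.

**(A2) Relaxation.** We have $\int|x|^4d\mu\le L^4d^2$, and for $t\ge0$,
$$\int W_2^2\big(\mathrm{Law}(X_t^x),\mu\big)\,\mu(dx)\le L^2e^{-2\alpha t}d.$$

**(A3) Sensitivity.** Solutions driven by the same noise satisfy $\|X_t^x-X_t^y\|_2\le Le^{\gamma t}|x-y|$.

Condition (A3) only names an exponent, since (A1) implies it with $\gamma=2L^2$. We call the class *stable* if $\gamma<0$. Put

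$$p=2+2\max(\gamma,0)/\alpha .$$

The trajectory is stationary, and the learner knows only $L,\alpha,\gamma,\tau$. An error $\varepsilon\sqrt d$ is an error of $\varepsilon$ per coordinate. It corresponds to relative error of order $\varepsilon$ when $\|b\|$ and $\|D\|$ are of order $\sqrt d$. Constants $C$ depend only on $L,\alpha,\gamma$, constants $C_\tau$ may also depend on $\tau$, and both may change between occurrences.

### 3.2 Stochastic Koopman Operator and Generator

The Koopman operator $\mathcal K^tf(x)=\mathbb Ef(X_t^x)$ is a contraction on $L^2(\mu)$. Its generator is $\mathcal Lf=b\cdot\nabla f+\frac12\mathrm{tr}(D\nabla^2f)$. Define

$$F_t(x)=\mathbb EX_t^x,\qquad S_t=\frac1t\int_0^t\mathcal K^s\,ds.$$

For $t\le1$ and Lipschitz vector-valued $g$, stationarity and the Itô isometry give

$$\|X_t-X_0\|_2\le C\sqrt{td},\qquad \|S_tg-g\|\le C\,\mathrm{Lip}(g)\sqrt{td}.\tag{2}$$

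## 4 METHODOLOGY

### 4.1 Learning from a Finite Library

The first estimator selects from a list of models fixed before any data are seen.

**Lemma 4.1.** *Let $1/d\le\varepsilon\le1/2$. Every nonempty $\mathcal C\subseteq\mathcal M_d$ contains models with coefficients $(b_i,\sigma_i)_{i\le M}$, where $\log M\le d^{C\varepsilon^{-p}}$, such that every $(b,\sigma,\mu)\in\mathcal C$ satisfies*

$$\min_i\big(\|b_i-b\|_{L^2(\mu)}+\|\sigma_i-\sigma\|_{L^2(\mu)}\big)\le C\varepsilon\sqrt d.$$

*Proof.* See Appendix A.1. One library serves all the invariant laws in the class, although these may be mutually singular.

**Losses.** Let $D_i=\sigma_i\sigma_i^\top$, and let $F_{\tau,i}$ be the conditional mean of model $i$. For a transition from $x$ to $y$, define

$$\ell_i^b=|b_i(x)|^2-\tfrac2\tau\,b_i(x)\cdot(y-x),\qquad \ell_i^D=|D_i(x)|^2-\tfrac2\tau\,(y-x)^\top D_i(x)(y-x),$$

$$\ell_i^F=|y-F_{\tau,i}(x)|^2.$$

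**Selection.** We estimate each expected loss by a median of means over transitions that are well separated in time, as specified in Lemma A.1. For each type of loss, we return the model with the smallest estimate.

### 4.2 Learning from Koopman Eigenpairs

The second estimator uses a known approximation theorem, announced by Bizeul and Klartag.

**Lemma 4.2** (arXiv:2612.44755, Theorem 1.1; arXiv:2612.27425, Theorem 40). *There is an absolute constant $C_0$ with the following property. Let $\mu\propto e^{-V}$ with $V-\alpha|x|^2/2$ convex, and let $\Pi_k$ be the $L^2(\mu)$ projection onto polynomials of degree at most $k\ge1$. Then $\|f-\Pi_kf\|^2\le C_0(\alpha k)^{-1}\|\nabla f\|^2$ for all $f\in H^1(\mu)$.*

**Eigenpairs.** Let $P(x)$ be the vector of monomials of degree at most $k$, and form

$$\widehat G=\frac1n\sum_{l<n}P(x_l)P(x_l)^\top,\qquad \widehat T=\frac1{2n}\sum_{l<n}\big[P(x_l)P(x_{l+1})^\top+P(x_{l+1})P(x_l)^\top\big].$$

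Solve $\widehat Tc_j=\widehat\nu_j\widehat Gc_j$ with $\widehat G$-orthonormal vectors $c_j$, and put $\widehat\phi_j=c_j^\top P$.

**Generator.** With $\Lambda=\alpha^2k/(2C_0)$, define a regularized logarithm by

$$r=e^{-\tau\Lambda/2},\qquad \psi(t)=\frac1\tau\log\frac{1+r}{\max(t,0)+r},\tag{3}$$

and set

$$\widehat{\mathcal L}f=-\sum_j\psi(\widehat\nu_j)\Big[\frac1n\sum_{l<n}f(x_l)\widehat\phi_j(x_l)\Big]\widehat\phi_j .$$

**Coefficients.** The function $f_v(x)=e^{\mathrm iv\cdot x}$ satisfies

$$\bar f_v\,\mathcal Lf_v=\mathrm i\,v\cdot b-\tfrac12v^\top Dv.\tag{4}$$

We replace $\mathcal L$ by $\widehat{\mathcal L}$ in (4) and read off $\widehat b$ and $\widehat D$ from the vectors $v=e_i$ and $v=(e_i+e_j)/\sqrt2$, $i<j$.

## 5 THEORETICAL ANALYSIS

**Theorem 5.1.** *Let $\tau\le1$, $1/d\le\varepsilon\le1/2$ and $n\tau\ge d^{C\varepsilon^{-p}}$. There are estimators such that, for every model in $\mathcal M_d$, with probability at least $1-d^{-2}$,*

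$$\|\widehat b-b\|+\|\widehat D-D\|\le C(\varepsilon+\sqrt\tau)\sqrt d .$$

*Proof.* See Appendix A.2. For stable classes $p=2$. The next result shows that this exponent is optimal, even for gradient systems observed continuously.

**Theorem 5.2.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and $d^{-1/6}\le\varepsilon\le c$. Consider the models*

$$\sigma=I,\qquad b=-\tfrac12\nabla V,\qquad V\in C^{1,1}\text{ even},\qquad \tfrac12I\preceq\nabla^2V\preceq\tfrac32I\ \text{ a.e.}\tag{5}$$

*Suppose that an estimator based on the stationary path $(X_t)_{t\le T}$ achieves $\|\widehat b-b\|\le\varepsilon\sqrt d$ with probability at least $1/2$ for each of them. Then $T\ge d^{c/\varepsilon^2}$.*

*Proof.* See Appendix A.3.

**Corollary 5.3.** *Let $L\ge2$, $\alpha\le1/4$ and $-1/4\le\gamma<0$. Let $d$ be sufficiently large, with $d^C\le n\tau\le\exp(d^{1/3})$ and $\tau\le\log d/\log(n\tau)$. The smallest bound on $d^{-1/2}(\|\widehat b-b\|+\|\widehat D-D\|)$ attainable with probability $3/4$ uniformly over $\mathcal M_d$ is of order*

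$$\sqrt{\frac{\log d}{\log(n\tau)}}.$$

*Proof.* The models (5) contract pathwise at rate $1/4$. They satisfy $x\cdot\nabla V\ge|x|^2/2$, so integration by parts gives $\int|x|^2d\mu\le2d$ and $\int|x|^4d\mu\le4d(d+2)$. Hence they belong to $\mathcal M_d$. Apply Theorems 5.1 and 5.2 with $\varepsilon^2$ equal to a large and a small multiple of $\log d/\log(n\tau)$, respectively. ∎

Thus a fixed accuracy has polynomial cost, while a substantial constant-factor gain in accuracy requires raising the duration to a power. We next keep $\tau$ fixed as $\varepsilon$ decreases.

**Theorem 5.4.** *There is $\tau_0=\tau_0(L,\alpha)>0$ with the following property. Consider a model in $\mathcal M_d$ with $\sigma=I$ that is either reversible, or contractive in the sense that $(x-y)\cdot(b(x)-b(y))\le-\alpha|x-y|^2$. Let $(b',I)$ satisfy (A1), with conditional mean $F'_\tau$. Then, for $0<\eta\le\tau\le\tau_0$,*

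$$\|b-b'\|\le C\tau^{-1/2}\big(\eta^{-1}\|F_\tau-F'_\tau\|+\sqrt{\eta d}\big).\tag{6}$$

*Consequently, if $d^{-1/3}\le\varepsilon\le1/2$ and $n\ge d^{C_\tau\varepsilon^{-3p}}$, one estimator achieves $\|\widehat b-b\|\le C_\tau\varepsilon\sqrt d$ with probability at least $1-d^{-2}$ for every such model.*

*Proof.* See Appendix A.4. Some bound on $\tau$ is needed because of aliasing (Phillips, 1973). The planar drifts $x\mapsto(-1\pm\mathrm i\pi/\tau)x$ have the same transition law at lag $\tau$.

**Theorem 5.5.** *Assume (A1), $D\succeq\alpha I$, and that $\mu$ is as in Lemma 4.2. Assume reversibility, so that $-\mathcal L$ is the self-adjoint operator with form $\frac12\int\nabla f^\top D\nabla f\,d\mu$ on $H^1(\mu)$. Let $\tau>0$, $0<\varepsilon<1$, $k=\lceil\varepsilon^{-2}\rceil$ and $n\ge d^{C_\tau/\varepsilon^2}$. With probability at least $1-d^{-2}$, the estimator of Section 4.2 satisfies*

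$$\max_i\|e_i\cdot(\widehat b-b)\|+\max_{i,j}\|\widehat D_{ij}-D_{ij}\|\le C_\tau\varepsilon .$$

*It uses $n\,d^{O(k)}$ operations and one symmetric eigendecomposition of size at most $(d+1)^k$.*

*Proof.* See Appendix A.5. The models (5) satisfy these hypotheses, so the order $\varepsilon^{-2}$ of the exponent is optimal here too.

## 6 EXAMPLES

**Relaxing systems.** Assume (A1) and the moment bound in (A2). The decay in (A2) then holds, after adjusting constants, in two standard cases. The first is $\gamma<0$, by synchronous coupling.

The second is $\sigma=I$ with $\mu$ satisfying a dimension-free logarithmic Sobolev inequality. Here Girsanov's theorem bounds the relative entropy of $X_1^x$ with respect to $\mu$ by $C(|x|^2+d)$. This entropy decays exponentially and controls $W_2^2$ (Otto & Villani, 2000). Neither convexity nor reversibility is used.

**Beyond polynomial dictionaries.** Theorem 5.1 cannot be obtained by extending Lemma 4.2 to more measures.

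**Proposition 6.1.** *For suitable absolute constants $L,\alpha,\gamma$ and infinitely many $d$, some model in $\mathcal M_d$ satisfies $\|b-q\|^2\ge d/2$ for every polynomial vector field $q$ of degree at most $\log_2d-6$.*

*Proof.* See Appendix A.6.

## 7 CONCLUSION

Dimension-free relaxation can take the place of a structural prior. It makes Lipschitz drift and diffusion functions learnable from a trajectory of polynomial length, and for stable systems the optimal degree of that polynomial is of order $\varepsilon^{-2}$.

**Future work.** The estimator of Section 4.1 is an exhaustive search, and we do not know whether an efficient one exists for all of $\mathcal M_d$. We do not claim that the exponents for $\gamma>0$, or in Theorem 5.4, are sharp. The diffusion bound in Theorem 5.5 is entrywise, and a Frobenius bound of order $\varepsilon\sqrt d$ at fixed $\tau$ remains open.

## REFERENCES

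Anonymous. Scalable learning of drift and diffusion in high-dimensional stochastic differential equations. Submission to ICLR, 2027.

arXiv:2612.27425. Learning a distribution can be exponentially easier than learning its score. Preprint.

arXiv:2612.44755. Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.

J. Bento, M. Ibrahimi, and A. Montanari. Learning networks of stochastic differential equations. *NeurIPS*, 2010.

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

J. Bourgain. On the distribution of polynomials on high dimensional convex sets. *Geometric Aspects of Functional Analysis*, 1991.

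D. Crommelin and E. Vanden-Eijnden. Diffusion estimation from multiscale data by operator eigenpairs. *Multiscale Model. Simul.*, 9, 2011.

J. Dedecker and C. Prieur. Coupling for $\tau$-dependent sequences and applications. *J. Theoret. Probab.*, 17, 2004.

E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 32, 2004.

L. P. Hansen and J. A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica*, 63, 1995.

A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 19, 2009.

A. Mauroy and J. Gonçalves. Koopman-based lifting techniques for nonlinear systems identification. *IEEE Trans. Automat. Control*, 65, 2020.

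R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 52, 2024.

R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.*, 48, 2020.

A. Oga and Y. Koike. Drift estimation for a multi-dimensional diffusion process using deep neural networks. *Stochastic Process. Appl.*, 170, 2024.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *J. Econometrics*, 1, 1973.

Y. Ren, Y. Lu, L. Ying, and G. Rotskoff. Statistical spatially inhomogeneous diffusion inference. *AAAI*, 2024.

M. Williams, I. Kevrekidis, and C. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *J. Nonlinear Sci.*, 25, 2015.

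## A THEORETICAL PROOF

### A.1 Proof of Lemma 4.1

Let $T=\lceil\alpha^{-1}\log(1/\varepsilon)\rceil$ and $k=\lceil\varepsilon^{-p}\rceil$. Drive all models by one Brownian motion $B$ on $[0,T]$. For a model $\theta=(b,\sigma,\mu)$, define

$$G_\theta(y)=(y,b(y),\sigma(y)),\qquad \Psi_\theta^x=G_\theta(X_T^x).$$

The map $G_\theta$ is $2L$-Lipschitz, with values in $\mathbb R^{2d+d^2}$.

Let $\mathcal H$ be the space of $\mathbb R^{2d+d^2}$-valued polynomials of degree at most $k$ in the $dkT$ scalar increments of $B$ on the grid of mesh $1/k$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. This space does not depend on $\theta$. Since $T\le C\log d$,

$$\dim\mathcal H=(2d+d^2)\binom{dkT+k}{k}\le2d^2\big(e(dT+1)\big)^k\le d^{Ck}.\tag{7}$$

**Perturbing the noise for unit time.** Consider two choices of a second Brownian motion $B'$:

- (a) $B'$ is a conditionally independent copy of $B$ given the grid values.
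- (b) $B'=\rho B+\sqrt{1-\rho^2}\,\widetilde B$, where $\rho=e^{-1/k}$ and $\widetilde B$ is independent of $B$.

In both cases,

$$\|X_1^x(B)-X_1^x(B')\|_2^2\le C(|x|^2+d)/k.\tag{8}$$

In case (a), the two solutions have the same Euler approximation. Each is within $C(|x|^2+d)/k$ of it in mean square. This is the usual strong error bound, whose proof uses only the Itô isometry, Gronwall's lemma and $\|X_t^x-X_s^x\|_2^2\le C|t-s|(|x|^2+d)$. Its constant therefore depends only on $L$.

In case (b), the difference of the solutions has quadratic variation rate
$$|\sigma(X)-\sigma(X')|^2+2(1-\rho)\langle\sigma(X),\sigma(X')\rangle\le L^2|X-X'|^2+2L^2d/k,$$
and Gronwall's lemma gives (8).

**Perturbing the noise up to time $T$.** Draw $x\sim\mu$ independently of $(B,B')$. Let $Y^j$ be the solution from $x$ driven by the increments of $B'$ on $[0,j]$ and of $B$ on $[j,T]$. The increments of $(B,B')$ on different unit intervals are independent.

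The processes $Y^j$ and $Y^{j+1}$ agree at time $j$, where they have law $\mu$. By (8) they differ by at most $C\sqrt{d/k}$ in $L^2$ at time $j+1$. After that they share the same noise. Hence (A3) gives

$$\|Y^0_T-Y^T_T\|_2\le C\sqrt{d/k}\sum_{j<T}e^{\gamma j}\le C\sqrt{d/k}\;\varepsilon^{-\max(\gamma,0)/\alpha}\le C\varepsilon\sqrt d.\tag{9}$$

**Approximation in $\mathcal H$.** Let $\Pi_1$ be conditional expectation given the grid values, and let $\Pi_2$ project onto the Wiener chaoses of order at most $k$. These projections commute, and $\Pi=\Pi_1\Pi_2$. For a square-integrable $\Psi(B)$ with chaos components $\Psi_j$,

$$\|\Psi(B)-\Psi(B')\|_2^2=\begin{cases}2\|\Psi-\Pi_1\Psi\|_2^2&\text{in case (a)},\\[2pt] 2\sum_j(1-\rho^j)\|\Psi_j\|_2^2\ \ge\ \|\Psi-\Pi_2\Psi\|_2^2&\text{in case (b)}.\end{cases}$$

Together with (9), (A1) and (A2), this shows that

$$\int\Big[\|\Psi^x_\theta-\Pi\Psi^x_\theta\|_2^2+W_2^2\big(\mathrm{Law}(X^x_T),\mu\big)+\varepsilon^2\|\Psi_\theta^x\|_2^2\Big]\mu(dx)\le C\varepsilon^2d.$$

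For each $\theta$, fix a point $x$ at which the integrand is at most $C\varepsilon^2d$. Write $Y_\theta=X_T^x$ and $\Psi_\theta=G_\theta(Y_\theta)$.

**The library.** All the $\Pi\Psi_\theta$ lie in a ball of radius $C\sqrt d$ in $\mathcal H$. Partition this ball into at most $(C/\varepsilon)^{\dim\mathcal H}$ cells of diameter at most $\varepsilon\sqrt d$. Choose one model of $\mathcal C$ for each occupied cell. By (7), $\log M\le d^{Ck}$.

If $\theta'$ represents the cell of $\theta$, then $\|\Psi_\theta-\Psi_{\theta'}\|_2\le C\varepsilon\sqrt d$. The first component of $\Psi$ is the state, so $\|Y_\theta-Y_{\theta'}\|_2\le C\varepsilon\sqrt d$ as well. Since $G_\theta-G_{\theta'}$ is $4L$-Lipschitz,

$$\begin{aligned}\|G_\theta-G_{\theta'}\|_{L^2(\mu)}&\le4L\,W_2(\mathrm{Law}(Y_\theta),\mu)+\|G_\theta(Y_\theta)-G_{\theta'}(Y_\theta)\|_2\\&\le C\varepsilon\sqrt d+\|\Psi_\theta-\Psi_{\theta'}\|_2+2L\|Y_\theta-Y_{\theta'}\|_2\le C\varepsilon\sqrt d.\qquad∎\end{aligned}$$

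### A.2 Proof of Theorem 5.1

**Lemma A.1.** *Let $\tau\le1$, and let $\ell_1,\dots,\ell_M$ be functions on $\mathbb R^{2d}$ with*
$$|\ell_i(z)|\le d^C(1+|z|)^2,\qquad|\ell_i(z)-\ell_i(z')|\le d^C(1+|z|+|z'|)^2|z-z'|.$$
*If $n\tau\ge(d+d\log M)^{C'}$ for a large enough constant $C'$, then all the values $\mathbb E\ell_i(X_0,X_\tau)$ can be estimated within $1/d$, simultaneously with probability at least $1-d^{-2}$.*

*Proof.* Take $N$ transitions $Z_j=(X_{t_j},X_{t_j+\tau})$, each preceded by a gap of length $\Delta\in\tau\mathbb N$. We couple them with independent ones, as in Dedecker & Prieur (2004).

Conditionally on everything up to time $t_j-\Delta$, couple $X_{t_j}$ optimally with a variable of law $\mu$. Run (1) from that variable using the increments of $B$ on $[t_j,t_j+\tau]$. This produces independent copies $\widetilde Z_j$ of $(X_0,X_\tau)$. By (A2) and (A3), $\|Z_j-\widetilde Z_j\|_2\le Ce^{-\alpha\Delta}\sqrt d$.

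By (A2), each $\ell_i(\widetilde Z_j)$ has variance at most $d^C$. Use $Q=\lceil8\log(2Md^2)\rceil$ groups, each of size a sufficiently large power of $d$. By Chebyshev's inequality, a group mean is accurate within $1/(2d)$ with probability at least $3/4$. By Hoeffding's inequality, all $M$ medians are this accurate except with probability $Me^{-Q/8}\le d^{-2}/2$.

By Markov's inequality, except with probability $d^{-2}/2$, we have for all $j$
$$|Z_j|+|\widetilde Z_j|\le Cd^2N,\qquad|Z_j-\widetilde Z_j|\le Cd^2Ne^{-\alpha\Delta}.$$
Take $\Delta$ of order $\log(dN)$, with a large constant. Replacing $\widetilde Z_j$ by $Z_j$ then changes every loss, and hence every median, by at most $1/(2d)$. The total duration $N(\Delta+\tau)$ is within the stated bound. ∎

We now prove the theorem. If $\tau<\varepsilon^2$, thin the observations so that the new interval lies in $[\varepsilon^2,2\varepsilon^2]$. We may therefore assume $\tau\ge d^{-2}$. Lemma A.1 then applies to the losses $\ell_i^b$ and $\ell_i^D$ of the library for $\mathcal M_d$. On its event, each selected model has expected loss within $2/d\le2\varepsilon^2d$ of the minimum.

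Let $j$ be an index provided by Lemma 4.1. Since $|D_j-D|\le2L|\sigma_j-\sigma|$, we have $\|b_j-b\|+\|D_j-D\|\le C\varepsilon\sqrt d$.

**Drift.** We have $\mathbb E\ell_i^b=\|b_i-S_\tau b\|^2-\|S_\tau b\|^2$, and $\|S_\tau b-b\|\le C\sqrt{\tau d}$ by (2). Comparing the selected index with $j$ gives the bound for $\widehat b$.

**Diffusion.** Write $X_\tau-X_0=\sigma(X_0)B_\tau+R$. By (2) and the Itô isometry, $\|R\|_2\le C\tau\sqrt d$. With $H=(D_i-D_j)(X_0)$,

$$\mathbb E\ell_i^D-\mathbb E\ell_j^D=\|D_i-D\|^2-\|D_j-D\|^2-\tfrac2\tau\,\mathbb E\big[2R^\top H\sigma(X_0)B_\tau+R^\top HR\big].$$

We have $\|H\|_{\rm op}\le L^2$ and $\|H\sigma(X_0)B_\tau\|_2\le L\sqrt\tau\|D_i-D_j\|$. The last term in the display is therefore at most $C\sqrt{\tau d}\,\|D_i-D_j\|+C\tau d$ in absolute value. For the selected index, $u=\|D_i-D\|$ thus satisfies

$$u^2\le C\varepsilon^2d+C\sqrt{\tau d}\,(u+\varepsilon\sqrt d)+C\tau d.$$

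Hence $u\le C(\varepsilon+\sqrt\tau)\sqrt d$. ∎

### A.3 Proof of Theorem 5.2

All constants in this proof are absolute. Let $k=\lfloor c_1\varepsilon^{-2}\rfloor$ and $N=\lceil d^{k/4}\rceil$, where $c_1\le1$ is chosen below. Taking $c$ small ensures $10\le k\le d^{1/3}$. We assume $T\le N$ and derive a contradiction. We use the standard inequality

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))},\tag{10}$$

valid for any two laws and any event $\mathcal A$.

**A random field.** Let $Z$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|u-v|^2/2}$. For $y=t\omega$, with $t>0$ and $|\omega|=1$, put

$$\Xi(y)=\frac{Z(y)-Z(0)-\nabla Z(0)\cdot y}{|y|^2}=\int_0^1(1-s)\nabla^2Z(sy)[\omega,\omega]\,ds.$$

Derivatives of $Z$ of order two and three along unit vectors have variance at most $3$ and $15$, respectively. Also $\|Z(y)-Z(0)\|_2\le|y|$. Hence

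$$\|\Xi(y)\|_2\le\min(1,2/|y|),\qquad\|\Xi(y)-\Xi(y')\|_2\le C(|y-y'|+|\omega-\omega'|).$$

The index set thus has $\delta$-covering number at most $(C/\delta)^{2d+2}$ in the canonical metric. Dudley's bound and Gaussian concentration give a constant $C_1$ such that $\sup|\Xi|\le C_1\sqrt d$, except with probability $\frac12e^{-100d}$.

Let $Z_e(u)=\frac12(Z(u)+Z(-u))$ and $\kappa=20\sqrt{k/d}$, and define

$$h(x)=\frac{Z_e(\kappa x)}{4C_1\kappa^2\sqrt d},\qquad\text{so that}\qquad\nabla h(x)=\frac{\nabla Z_e(\kappa x)}{80C_1\sqrt k}.\tag{11}$$

Let $h_x$ be the first-order Taylor polynomial of $h$ at $x$. Call $x$ *good* if $|h(z)-h_x(z)|\le\frac14|z-x|^2$ for all $z$. By stationarity of $Z$, each fixed $x$ is good except with probability $e^{-100d}$.

**A random potential.** We use the following extension theorem (Le Gruyer, 2009; Azagra et al., 2018). Suppose affine functions $(h_x)_{x\in E}$ satisfy
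$$h_x(z)-h_y(z)\le\tfrac K2(|z-x|^2+|z-y|^2)\qquad(x,y\in E,\ z\in\mathbb R^d).$$
Then they are the first-order Taylor polynomials of a function on $\mathbb R^d$ with $K$-Lipschitz gradient.

The set of good points is symmetric and satisfies this condition with $K=1/2$. Let $\widetilde h$ be the even part of an extension, chosen measurably in $Z$, and let $\widetilde h=0$ if there are no good points. Then $V=|x|^2/2+\widetilde h$ satisfies (5), and $\nabla\widetilde h=\nabla h$ at every good point.

Since $|\nabla\widetilde h(x)|\le|x|/2$, we have $\|\nabla\widetilde h\|^2\le d/2$. The Gaussian logarithmic Sobolev inequality gives $\mathrm{KL}(\mu\|\mathcal N(0,I))\le d/4$.

**Two experiments.** Under $\mathbb P$, draw $Z$. Given $Z$, draw the stationary path on $[0,T]$ and independent test points $\xi_1,\dots,\xi_N\sim\mu$. Under $\mathbb Q$, draw $Z$ in the same way, but draw the path and the test points independently of $Z$, from the model $V=|x|^2/2$. Girsanov's theorem gives

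$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac d4+\frac{Td}{16}+\frac{Nd}4\le Nd.\tag{12}$$

Put $\widehat g(x)=-2\widehat b(x)-x$. Call $i$ a *hit* if $|\widehat g(\xi_i)-\nabla h(\xi_i)|\le20\varepsilon\sqrt d$. Let $\mathcal A$ be the event that there are at least $N/2$ hits and that, for all $i\ne i'$,

$$|\xi_i|\ge\sqrt d/10,\qquad|\xi_i\cdot\xi_{i'}|\le10d^{-1/4}|\xi_i||\xi_{i'}|.\tag{13}$$

**The event is likely under $\mathbb P$.** The density of $\mu$ is at most $(3/(4\pi))^{d/2}$, so $\mu(|x|<\sqrt d/10)\le4^{-d}$. Since $\mu$ is even and $\frac12$-strongly log-concave, $\mu(|x\cdot\omega|>d^{1/4})\le2e^{-\sqrt d/4}$ for every unit vector $\omega$. As $\log N\le d^{1/3}\log d$, condition (13) fails with probability $o(1)$.

By (10), applied to $(Z,\xi_i)$, each test point is good except with probability $(d/4+\log2)/(100d)\le1/100$. If the estimator succeeds, then $\|\widehat g-\nabla\widetilde h\|\le2\varepsilon\sqrt d$. In that case $|\widehat g-\nabla\widetilde h|(\xi_i)>20\varepsilon\sqrt d$ has conditional probability at most $1/100$. By Markov's inequality, success together with fewer than $N/2$ hits has probability at most $1/25$. Hence $\mathbb P(\mathcal A)\ge1/3$ for large $d$.

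**The event is unlikely under $\mathbb Q$.** Condition on $\widehat g$ and on test points satisfying (13). The law of $Z$ is unchanged. Write

$$Z_e(u)=e^{-|u|^2/2}\sum_{j\text{ even}}\frac{G_j(u)}{\sqrt{j!}},$$

where the $G_j$ are independent Gaussian fields with covariance $(u\cdot v)^j$. Let $u_i=\kappa\xi_i$ and $\lambda_i=|u_i|^2\ge4k$, and let $P_i$ project onto $u_i^\perp$. Then

$$P_i\nabla Z_e(u_i)=\sum_{j\ge2\text{ even}}w_{ij}\zeta_{ij},\qquad\zeta_{ij}=\frac{P_i\nabla G_j(u_i)}{\sqrt j\,|u_i|^{j-1}},\qquad w_{ij}^2=\frac{e^{-\lambda_i}\lambda_i^{j-1}}{(j-1)!}.$$

We have
$$\mathbb E\,\nabla G_j(u)\nabla G_j(v)^\top=j(u\cdot v)^{j-1}I+j(j-1)(u\cdot v)^{j-2}vu^\top.$$
So $\zeta_{ij}$ is standard Gaussian on $u_i^\perp$. For $j\ge2k$ and large $d$, its cross-covariance with $\zeta_{i'j}$ has operator norm at most
$$j(10d^{-1/4})^{j-2}\le d^{-j/5}\le1/(2N).$$
Thus $(\zeta_{ij})_{i\le N}$ has covariance at least $I/2$ for each such $j$.

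The weights $w_{ij}^2$ are Poisson probabilities. Chebyshev's inequality gives
$$\sum_{j\ge2k\text{ even}}w_{ij}^2\ge\frac{1-e^{-2\lambda_i}}2-\frac4{\lambda_i}\ge\frac14.$$
By independence over $j$ and (11), the Gaussian vector $(P_i\nabla h(\xi_i))_{i\le N}$ has covariance at least $(Ck)^{-1}I$ on $\bigoplus_iu_i^\perp$.

A ball of radius $20\varepsilon\sqrt d$ in dimension $d-1$ has volume at most $(C\varepsilon^2)^{(d-1)/2}$. Bounding the Gaussian density by its maximum, any $m$ specified indices are all hits with probability at most $(C_2k\varepsilon^2)^{m(d-1)/2}$. Choose $c_1$ with $C_2c_1\le e^{-80}$ and take $m=\lceil N/2\rceil$. Then

$$\mathbb Q(\mathcal A)\le2^Ne^{-10Nd}\le e^{-9Nd}.$$

Now (10) and (12) give $\mathbb P(\mathcal A)\le2/9$, a contradiction. Therefore $T>N\ge d^{c/\varepsilon^2}$. ∎

### A.4 Proof of Theorem 5.4

The first lemma excludes observables that nearly return to themselves after time $\tau$ while averaging to zero in between.

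**Lemma A.2.** *For a model as in Theorem 5.4, every $\tau\le1$ and every Lipschitz vector field $h$ satisfy*

$$\|h\|\le2\|S_\tau h\|+C\tau^{-1/2}\|\mathcal K^\tau h-h\|.$$

*Proof.* In the reversible case, the spectral theorem gives $\|h-S_\tau h\|\le\|h-\mathcal K^\tau h\|$, which suffices.

In the contractive case we may assume that $b$ and $h$ are smooth with bounded derivatives. Indeed, mollification preserves the Lipschitz and contraction constants. As it is removed, the invariant laws converge in $W_2$ and the equi-Lipschitz functions $\mathcal K^th$ converge uniformly.

Realize the stationary solution as a functional of two-sided white noise. Let $\phi$ be a smooth Lipschitz function. The Malliavin derivative of $\phi(X_0)$ is
$$u(s)=\mathbf 1_{s\le0}\,J_s^\top\nabla\phi(X_0),$$
where $J_s$ is the Jacobian of the flow from time $s$ to time $0$. We have $\|J_s\|_{\rm op}\le e^{\alpha s}$ and $\partial_sJ_s=-J_s\nabla b(X_s)$. If $U$ is translation by $t\le1$ on $L^2(\mathbb R;\mathbb R^d)$, it follows that

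$$\|u\|_{L^2(\mathbb R)}\le C|\nabla\phi(X_0)|,\qquad\|(I-U)u\|_{L^2(\mathbb R)}\le C\sqrt t\,|\nabla\phi(X_0)|.$$

Let $f_j$ be the symmetric chaos kernels of $\phi(X_0)$. Those of $\phi(X_t)$ are $U^{\otimes j}f_j$. The Fourier transform diagonalizes $U$, and $1-\mathrm{Re}(z_1\cdots z_j)\le\sum_i|1-z_i|$ for unimodular $z_i$. Hence

$$\begin{aligned}\tfrac12\mathbb E|\phi(X_t)-\phi(X_0)|^2&=\sum_jj!\,\langle f_j,(I-U^{\otimes j})f_j\rangle\le\sum_jj\cdot j!\,\langle f_j,(|I-U|\otimes I)f_j\rangle\\&=\mathbb E\langle u,|I-U|u\rangle\le C\sqrt t\,\|\nabla\phi\|^2,\end{aligned}\tag{14}$$

where $|I-U|$ is the operator modulus.

Put $\Delta=\|\mathcal K^\tau h-h\|$. Contractivity makes $\|\nabla\mathcal K^sh\|$ nonincreasing in $s$. The energy identity therefore gives

$$\tau\|\nabla\mathcal K^\tau h\|^2\le\int_0^\tau\|\nabla\mathcal K^sh\|^2ds=\|h\|^2-\|\mathcal K^\tau h\|^2\le2\|h\|\Delta.$$

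Apply (14) to the components of $\mathcal K^\tau h$ and average over $t\le\tau$. This gives $\|(I-S_\tau)\mathcal K^\tau h\|\le C\tau^{-1/4}\sqrt{\|h\|\Delta}$. Since $\|S_\tau\mathcal K^\tau h\|\le\|S_\tau h\|$,

$$\|h\|\le\Delta+\|S_\tau h\|+C\tau^{-1/4}\sqrt{\|h\|\Delta}.$$

Young's inequality completes the proof. ∎

**Stability.** We exploit commutation within the semigroup, an idea used for moment conditions by Hansen & Scheinkman (1995). Let $h=b-b'$ and $E_t=F_t-F'_t$. Couple the two solutions through the same $X_0\sim\mu$ and the same noise. Then

$$X_t-X'_t=\int_0^th(X_s)\,ds+\int_0^t\big(b'(X_s)-b'(X'_s)\big)ds.$$

Gronwall's lemma gives $\|X_t-X'_t\|_2\le Ct\|h\|$ for $t\le1$. Consequently,

$$\|E_t-tS_th\|\le Ct^2\|h\|,\qquad\|(\mathcal K^t-\mathcal K'^{\,t})g\|\le Ct\,\mathrm{Lip}(g)\|h\|.\tag{15}$$

The semigroup property gives
$$E_{s+t}=E_s+\mathcal K^sE_t+(\mathcal K^s-\mathcal K'^{\,s})(F'_t-\mathrm{id}).$$
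Since $\mathrm{Lip}(F'_t-\mathrm{id})\le e^{Lt}-1$, the last term has norm at most $Cst\|h\|$. Compare this identity at $(s,t)=(\tau,\eta)$ and at $(\eta,\tau)$ to obtain

$$\|(\mathcal K^\tau-I)E_\eta\|\le2\|E_\tau\|+C\eta\tau\|h\|.$$

Let $\beta=\eta^{-1}\|E_\tau\|+\sqrt{\eta d}$. Dividing by $\eta$ and using (15) and (2), we find
$$\|\mathcal K^\tau h-h\|\le C\tau\|h\|+C\beta.$$
Also $\|S_\tau h\|\le C\tau\|h\|+\beta$ by (15). Lemma A.2 now gives
$$\|h\|\le C\sqrt\tau\,\|h\|+C\tau^{-1/2}\beta.$$
These constants depend only on $L$ and $\alpha$. For $\tau\le\tau_0$ the first term on the right is absorbed, which proves (6).

**Estimation.** Apply Lemma 4.1 at accuracy $\varepsilon^3$ to the models with $\sigma=I$. Select using the losses $\ell_i^F$ and Lemma A.1. The expected loss is $\|F_{\tau,i}-F_\tau\|^2$ plus a term independent of $i$. By (15), some candidate has $\|F_{\tau,i}-F_\tau\|\le C\varepsilon^3\sqrt d$. Since $1/d\le\varepsilon^6d$, the selected candidate satisfies the same bound with a larger $C$. Now apply (6) with $\eta=\tau\varepsilon^2$. ∎

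### A.5 Proof of Theorem 5.5

The function $\psi$ has Lipschitz constant $e^{\tau\Lambda/2}/\tau$. The next lemma shows that this factor does not multiply the projection error.

**Lemma A.3.** *Let $A\ge0$ be self-adjoint, and let $\Pi$ be an orthogonal projection with $\|(I-\Pi)f\|\le\Lambda^{-1/2}\|A^{1/2}f\|$ on $\mathrm{Dom}(A^{1/2})$. Let $K=e^{-\tau A}$, let $T=\Pi K\Pi$ act on the range of $\Pi$, and define $\psi$ by (3). Then, for $f\in\mathrm{Dom}(A^{3/2})$,*

$$\|\psi(T)\Pi f-Af\|\le C_\tau\Lambda^{-1/2}\|f\|_*,\qquad\|f\|_*=\|(I+A)A^{1/2}f\|.$$

*Proof.* Write $\Pi^\perp=I-\Pi$. By hypothesis, $\|\Pi^\perp Af\|\le\Lambda^{-1/2}\|f\|_*$. For $a\ge0$,

$$0\le a-\psi(e^{-\tau a})=\frac1\tau\log\frac{1+re^{\tau a}}{1+r}\le a\min(1,re^{\tau a})\le ae^{-\tau\Lambda/4}+\frac{2a^{3/2}}{\sqrt\Lambda}.$$

So $\|Af-\psi(K)f\|\le C_\tau\Lambda^{-1/2}\|f\|_*$. It remains to bound $\langle\psi(K)f-\psi(T)\Pi f,g\rangle$ for unit vectors $g=\Pi g$.

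Put $R_s=s(K+s)^{-1}$ and $N_s=R_s-s(T+s)^{-1}\Pi$. Since $\tau\psi(t)=\int_r^\infty[(t+s)^{-1}-(1+s)^{-1}]\,ds$ for $t\ge0$,

$$\langle\psi(K)f-\psi(T)\Pi f,g\rangle=\frac1\tau\int_r^\infty\langle N_sf,g\rangle\,\frac{ds}s.\tag{16}$$

The block inversion formula gives
$$N_s=R_s\Pi^\perp(\Pi^\perp R_s\Pi^\perp)^{-1}\Pi^\perp R_s,$$
with the inverse taken on the range of $\Pi^\perp$.

Let $E$ be the spectral projection of $A$ onto $[0,\Lambda/2]$. The hypothesis implies $\|E\Pi^\perp\|_{\rm op}^2\le1/2$. For $s\ge r$ we have $R_s\succeq\frac12(I-E)$, and hence $\Pi^\perp R_s\Pi^\perp\succeq\frac14\Pi^\perp$. Since $\Pi^\perp g=0$,

$$|\langle N_sf,g\rangle|\le4\,\|\Pi^\perp R_sf\|\;\|\Pi^\perp(I-R_s)g\|.\tag{17}$$

For $s\ge1$, the right side is at most $4\Lambda^{-1/2}\|f\|_*/s$. This range contributes at most $4\tau^{-1}\Lambda^{-1/2}\|f\|_*$ to (16).

For $s=e^{-\tau\lambda}$ with $0\le\lambda\le\Lambda/2$, we have $R_s=\varrho(A)$, where $\varrho(a)=(1+e^{\tau(\lambda-a)})^{-1}$. This function satisfies

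$$\varrho(a)\le C_\tau\frac{1+a}{1+\lambda},\qquad\sqrt a\,(1-\varrho(a))\le C_\tau\sqrt{1+\lambda}.$$

Applying the hypothesis to both factors in (17) bounds it by $C_\tau\Lambda^{-1}(1+\lambda)^{-1/2}\|f\|_*$. Its integral over $\lambda\in[0,\Lambda/2]$ is at most $C_\tau\Lambda^{-1/2}\|f\|_*$. ∎

**Bias.** Take $A=-\mathcal L$ and $\Pi=\Pi_k$. Since $\|A^{1/2}f\|^2\ge\frac\alpha2\|\nabla f\|^2$, Lemma 4.2 gives the hypothesis of Lemma A.3 with $\Lambda=\alpha^2k/(2C_0)$.

For a unit vector $v$, the function $v\cdot b$ is $L$-Lipschitz and has mean zero by stationarity. The Poincaré inequality gives $\|v\cdot b\|\le L/\sqrt\alpha$. The function $v^\top Dv$ is bounded by $L^2$ and is $2L^2$-Lipschitz. By (4), both $f_v$ and $Af_v$ have $H^1(\mu)$ norm at most $C$. Hence $\|f_v\|_*\le C$, and

$$\|\psi(T)\Pi f_v-Af_v\|\le C_\tau\varepsilon.\tag{18}$$

**Sampling error.** The estimator does not depend on the polynomial basis, so we may take $P$ orthonormal in $L^2(\mu)$. It has at most $(d+1)^k$ entries. Let $\widehat a_v=\frac1n\sum_{l<n}f_v(x_l)P(x_l)$. The means of $\widehat G$, $\widehat T$ and $\widehat a_v$ are $I$, $T$ and the coefficient vector $a_v$ of $\Pi f_v$, respectively.

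Under a log-concave law, every polynomial $q$ of degree at most $k$ satisfies $\|q\|_{L^4}\le C^k\|q\|_{L^2}$ (Bourgain, 1991; see Bizeul & Klartag, 2025, Proposition 2.3). Each empirical entry is therefore an average of a stationary sequence with variance at most $C^k$. The spectral gap of $A$ is at least $\alpha^2/2$, so correlations at lag $j\ge1$ are at most $e^{-\alpha^2\tau(j-1)/2}$ in absolute value. Summing over the at most $d^2$ vectors $v$ in use,

$$\delta^2:=|\widehat G-I|^2+|\widehat T-T|^2+\sum_v|\widehat a_v-a_v|^2\qquad\text{satisfies}\qquad\mathbb E\delta^2\le\frac{d^{C_\tau k}}n.$$

The coefficient vector of $-\widehat{\mathcal L}f_v$ is
$$\widehat G^{-1/2}\,\psi(\widehat G^{-1/2}\widehat T\widehat G^{-1/2})\,\widehat G^{-1/2}\,\widehat a_v.$$
A scalar Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Also $\psi(1)=0$ and $|a_v|\le1$. So, when $\delta\le1/2$, this vector is within $C\delta/(\tau r)\le e^{C_\tau k}\delta$ of $\psi(T)a_v$.

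For $n\ge d^{C_\tau/\varepsilon^2}$ with a large enough constant, Markov's inequality makes this error at most $\varepsilon$ with probability at least $1-d^{-2}$. Combining it with (18), (4) and $|f_v|=1$ proves the error bound. The operation count is immediate from Section 4.2. ∎

### A.6 Proof of Proposition 6.1

Take a 3-regular expander on $m$ vertices, with spectral gap bounded below by an absolute constant, and orient its edge set $E$. Put $d=2|E|=3m$ and $R=\lfloor\log_2(m/6)\rfloor$. A ball of radius $R$ has at most $m/2$ vertices. By Dirac's theorem on Hamiltonian cycles, there is a perfect matching $u\leftrightarrow u^*$ of the vertices with $\mathrm{dist}(u,u^*)>R$.

**The model.** Let the angles $z_u$ solve

$$dz_u=c_u\,dt+dB_u,\qquad c_u=\cos(z_u-z_{u^*}).$$

The drift is divergence-free, so the uniform law on the torus is invariant. The observed state is $X_{uv}=e^{\mathrm i(z_u-z_v)}$ for $uv\in E$, viewed as a point of $\mathbb C^E=\mathbb R^d$. Let $\mu$ be the image of the uniform law. Itô's formula gives

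$$dX_{uv}=X_{uv}\big[\mathrm i(c_u-c_v)-1\big]dt+\mathrm iX_{uv}(dB_u-dB_v).\tag{19}$$

**The assumptions.** For two configurations $z,z'$, set $w_u=e^{\mathrm i(z_u-z'_u)}$. The spectral gap gives

$$\sum_u|c_u-c'_u|^2\le\sum_u|w_u-w_{u^*}|^2\le C\sum_{uv\in E}|w_u-w_v|^2=C|X-X'|^2.$$

So the drift in (19) is a $C$-Lipschitz function of $X$ on the support of $\mu$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem. Extend the noise coefficient by projecting each $X_{uv}$ onto the unit disc, and pad it with zero columns. Then (A1) holds, and hence so does (A3).

The pairs $(z_u,z_{u^*})$ are independent copies of one elliptic diffusion on the two-dimensional torus, which mixes exponentially fast from every point. The map $z\mapsto X$ is $C$-Lipschitz and $|X|^2=d/2$. This gives (A2).

**Polynomials.** A monomial of degree $j$ in $X$ and $\bar X$ is a character $e^{\mathrm i\xi\cdot z}$. Its frequency satisfies $|\xi\cdot f|\le j$ for every 1-Lipschitz function $f$ on the graph.

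The frequencies of $X_{uv}c_u$ are $e_u-e_v\pm(e_u-e_{u^*})$. With $f=\mathrm{dist}(\cdot,u)$, they have $|\xi\cdot f|\ge R$. The same holds for $X_{uv}c_v$ with $f=\mathrm{dist}(\cdot,v)$. Hence the part $\mathrm iX_{uv}(c_u-c_v)$ of the drift is orthogonal to all polynomials of degree less than $R$, and the remaining part is linear. The squared norm of the orthogonal part is

$$\sum_{uv\in E}\mathbb E(c_u-c_v)^2=|E|=d/2.$$

Since $R>\log_2d-6$, the proposition follows. ∎
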